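# Two-User MIMO Power Minimization with QoS Constraints and Carrier Cooperation: No Constant-Factor Approximation for Linear Transceivers, Factor $e$ with Decision Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the least transmit power with which linear processing can meet a mean-square error (MSE) target on every substream of a multi-input multi-output (MIMO) system. For one user, majorization theory reduces this problem to multi-level water-filling. We show that for two multi-antenna users, in the uplink or the downlink, it can encode an arbitrary system of polynomial equations in matrix unknowns.

Two worst-case results follow. On a single carrier, it is NP-hard to approximate the minimum power within a factor $2^{n_R^k}$, for any fixed $k$, where $n_R$ is the number of base-station antennas. If arbitrarily many identical carriers may be processed jointly, then no algorithm, whatever its running time, approximates the minimum power within any constant factor. The second result uses the theorem MIP\* = RE. Both hold on instances that are feasible by zero-forcing, and both persist when the targets are relaxed by the same factor. The instances have many antennas, unequal targets, and a very wide range of gains.

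In contrast, with error-free decision feedback and the same carrier cooperation, an explicit convex program gives the minimum uplink power for any number of users within a factor $e$ (about 4.34 dB).

## 1 Introduction

A basic task in MIMO system design is to give each substream a prescribed Quality of Service (QoS) with the least transmit power. With linear processing, two cases are completely solved. If every user has one antenna, the optimal uplink and downlink beamformers can be computed efficiently [2, 3]. If there is only one user, Palomar, Lagunas, and Cioffi [1] showed that the problem is convex in disguise, even with different QoS targets. Its solution is a multi-level water-filling combined with a rotation of the data symbols.

The common generalization, several users with several antennas each, is the ordinary situation in a cellular system. It was treated by an iterative method in [4], and [1] points out that its global optimum had not been found. The standard iterations are now known to reach stationary points, and in experiments they almost always give the same value from different initializations [5]. NP-hardness is known for interference networks with many transmitter-receiver pairs [6, 7]. Those results leave open whether a single cell with few users admits a convex reformulation, or at least a design that is provably within a few dB of the optimum.

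A second question concerns joint processing of several carriers, called carrier cooperation in [1]. For one user it causes no additional difficulty. For several users it can strictly improve on separate processing [8, 9], but the size of the gain and the number of carriers needed to obtain it have not been determined.

This paper answers both questions in the worst case, already for two users.

1. Any system of polynomial equations in noncommuting variables can be encoded in a two-user channel and a set of MSE targets. The number of carriers becomes the size of the matrix unknowns (Theorem 1).
2. On one carrier, the minimum power is NP-hard to approximate within exponential factors (Theorem 2).
3. With unlimited cooperation among identical carriers, no algorithm approximates the minimum power within any fixed number of dB (Theorem 3). No computable number of carriers suffices to come that close to it.
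4. With error-free decision feedback and the same cooperation, a convex program gives the minimum uplink power within a factor $e$, for any number of users (Theorem 4).

Thus the absence of any approximation guarantee is due to the restriction to linear processing.

Two ideas drive the negative results. The first is to order the QoS targets of the two users in opposite directions. This forces every low-power design to be nearly block-diagonal, and the diagonal blocks act as independent matrix variables. The second is needed because a constant-factor slack in power hides the difference between orthogonal and oblique projections. We construct a row of polynomials that recovers this difference and amplifies it beyond any prescribed factor.

Several ingredients come from earlier work. The source of undecidability is MIP\* = RE [10]; undecidability in network coding was proved by other means in [13]. The closest inapproximability result that we know is that of Bansal and Xu [12] on A- and E-optimal design under partition constraints. That discrete problem resembles zero-forcing with antenna selection for many users. Our use of unconstrained matrix entries follows reductions for low-rank completion such as [14]. Averaging to obtain an invariant inner product is classical, and the log-determinant potential is familiar from operator scaling [15]. Theorem 4 combines a relaxation in the style of [16] with known results on random matrices [17], rate equalization [18], and diagonal layering [19].

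Section 2 gives the signal model and Section 3 the mathematical tools. Section 4 presents the encoding and Section 5 its consequences. Section 6 treats decision feedback, and Section 7 concludes. The longer proofs are in the appendices.

*Notation.* We write $X^H$, $\operatorname{Tr}X$, $|X|$, and $\|X\|$ for the conjugate transpose, trace, determinant, and spectral norm. The singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. A contraction is a matrix with $\|X\|\le1$, and $[X;Y]$ is $X$ stacked above $Y$. Numerical inputs to algorithms are rational and written in binary.

## 2 Signal Model

In the uplink, user $k$ has $n_k$ antennas and sends $L_k$ substreams per carrier to a base station with $n_R$ antennas. An *instance* consists of the channel matrices $H_k\in\mathbb Q^{n_R\times n_k}$ and the MSE targets $\rho_{k,i}\in(0,1)$, $1\le i\le L_k$. There are two users except in Section 6.

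On $N$ identical carriers, or $N$ uses of a constant channel, the received vector is
$$y=\sum_k (H_k\otimes I_N)B_kx_k+w,\qquad B_k\in\mathbb C^{n_kN\times L_kN}.$$
The symbols $x_k$ and the noise $w$ are uncorrelated and have identity covariance. The receiver forms $\hat x=A^Hy$. Let $G=[(H_1\otimes I)B_1,\ (H_2\otimes I)B_2]$. The Wiener filter minimizes all the MSEs simultaneously [1], and it gives
$$A^H=EG^H,\qquad E=(I+G^HG)^{-1},\tag{1}$$
where $E$ is the error covariance matrix.

Each target $\rho_{k,i}$ is imposed on the $N$ corresponding diagonal entries of $E$. Define
$$P_N(\rho)=\min\ \frac1N\sum_k\operatorname{Tr}(B_kB_k^H)\ \text{ subject to the targets},\qquad P_\infty(\rho)=\inf_N P_N(\rho).$$
Repeating a single-carrier design shows that $P_N\le P_1$. For one user $P_N=P_1$, as one sees by averaging the powers over the $N$ copies of each eigenmode in the convex program of [1, Th. 2].

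An MSE target $\rho$ is equivalent to the target $1/\rho-1$ on the signal to interference-plus-noise ratio. By uplink-downlink duality (see [5, Th. 1], applied with each substream as a user), the same targets require the same total power in the downlink with channels $H_k^H$ and unit noise. All our results on $P_N$ therefore hold for both links.

## 3 Preliminaries

### 3.1 Singular Value Inequalities

Matrices are partitioned into $N\times N$ blocks, and a rational matrix $C$ acting on them stands for $C\otimes I_N$. Define
$$\|X\|_p=\Big(\frac1N\sum_i\sigma_i(X)^p\Big)^{1/p},\qquad \nu(X)=\frac1N\sum_i\ln\big(1+\sigma_i(X)\big).$$

**Lemma 1.** *Let $0<p\le1$.*

1. *$\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ and $\nu(X+Y)\le\nu(X)+\nu(Y)$.*
2. *$\|X_1\cdots X_k\|_{p/k}\le\prod_i\|X_i\|_p$, $\ \|XY\|_1\le\|X\|_2\|Y\|_2$, and $\nu(XY)\le\nu(X)+\nu(Y)$.*
3. *Multiplying by a contraction or taking a submatrix increases neither $\|\cdot\|_p$ nor $\nu$. Also $\nu(X)\le\|X\|_p^p/p$.*
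4. *If $X$ has at most $dN$ rows and $0<p'\le p$, then $\|X\|_{p'}\le d^{1/p'}\|X\|_p$.*

Part 1 is Rotfel'd's inequality, and part 2 follows from the log-majorization of the singular values of a product [20, Chs. III–IV]. The other parts are elementary.

**Definition 1.** For a parameter $t\in(0,1)$, we write $X=O(t^a)$ if $\|X\|_p\le ct^a$ for some $c$ and some $p\in(0,1]$. These constants may depend on the fixed rational data, but not on $t$, on $N$, or on the design or solution being examined.

By Lemma 1, the usual rules for sums and products apply. A sum of $k$ terms multiplies $c$ by at most $k^{1/p}$. A product of $k$ factors multiplies the constants and divides $p$ by $k$. Thus $c$ and $p$ can be computed from a derivation, and *$p$ does not depend on the magnitudes of the coefficients*.

Appendices A–C use a bounded number of rounds of these operations, with polynomially many factors and at most exponentially many summands. In those appendices $\log c$ and $1/p$ are therefore polynomially bounded.

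We say that $W$ has *rank $k$ up to $O(t)$* if $W=R+O(t)$ with $\operatorname{rank}R\le kN$. This property is preserved by adding an $O(t)$ matrix and by multiplying on either side by an $O(1)$ matrix.

**Lemma 2.** *Let $X,Y=O(1)$. If $\begin{bmatrix}I_{kN}&0\\X&Y\end{bmatrix}$ has rank $k$ up to $O(t)$, then $Y=O(t)$.*

*Proof.* A row operation gives $\operatorname{diag}(I,Y)=R+\Delta$ with $\operatorname{rank}R\le kN$ and $\Delta=O(t)$. By Weyl's inequality,
$$\min\{1,\sigma_i(Y)\}\le\sigma_{kN+i}(\operatorname{diag}(I,Y))\le\sigma_i(\Delta).$$
Hence $\sigma_i(Y)\le\sigma_i(\Delta)\max\{1,\sigma_i(Y)\}$. Raise this to the power $p/2$, sum over $i$, and apply the Cauchy–Schwarz inequality. ∎

### 3.2 Nonlocal Games

In a nonlocal game, a pair of questions $(x,y)$ is drawn from a distribution $\mu$ on a finite set. Two players return answers $a,b\in\{1,\dots,k\}$, and a table states whether $(x,y,a,b)$ wins. We call a losing quadruple with $\mu(x,y)>0$ *rejected*.

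Suppose that the $N\times N$ matrices $M_{xa}$ are positive semidefinite and $\sum_aM_{xa}=I$ for each $x$. They define an entangled strategy in which the answers $(a,b)$ have probability $\operatorname{Tr}(M_{xa}M_{yb})/N$.

**Lemma 3** (MIP\* = RE [10]). *From a Turing machine one can compute a game with the following properties.*

1. *If the machine halts, then for some $N$ there are orthogonal projections $\Pi_{xa}\in\mathbb C^{N\times N}$ with $\sum_a\Pi_{xa}=I$, and with $\Pi_{xa}\Pi_{yb}=0$ for every rejected quadruple.*
2. *Otherwise, every entangled strategy wins with probability at most $1/2$.*

In the halting case, [10] provides a perfect finite-dimensional synchronous strategy. Such a strategy is given by projections and a trace on a finite-dimensional algebra [11]. Part 1 follows by restricting to a matrix block on which the trace is nonzero.

## 4 Encoding Polynomial Equations in a Two-User Channel

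Polynomials below have rational coefficients and noncommuting variables $X_1,\dots,X_d$. They do not involve $X_a^H$, and they are given as lists of monomials.

**Theorem 1.** *Let polynomials $r_1,\dots,r_u$, a row of polynomials $f=[f_1,\dots,f_h]$, and an integer $K\ge1$ be given. One can compute in polynomial time numbers $c\ge1$ and $p\in(0,1]$ and then, from any rational $\eta\in(0,1)$, a two-user instance such that the following hold for every $N$.*

*(a) If some $N\times N$ contractions $X_a$ satisfy $r_i(X)=0$ for all $i$ and $\|f(X)\|\le1$, then $P_N(\rho)\le1$.*

*(b) If $P_N(K\rho)\le K$, then some $N\times N$ matrices $X_a$ satisfy*
$$\|X_a\|_p\le c,\qquad\|r_i(X)\|_p\le\eta,\qquad\|f(X)\|_p\le32K\qquad\text{for all }a,i.\tag{2}$$

*The instance is feasible on one carrier by zero-forcing, all the targets $K\rho_{k,i}$ are less than one, and the numbers of antennas do not depend on $K$ or $\eta$.*

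*Proof.* See Appendix B.

The encoding passes through an acyclic linear network with adjustable gains.

**Definition 2.** A *circuit* with $n$ nodes and $q$ outputs consists of strictly lower triangular matrices $C_0,C_1\in\mathbb Q^{n\times n}$ and a matrix $F\in\mathbb Q^{q\times2n}$. Node $j$ has an excitation $v_j$, an adjustable gain $Z_j\in\mathbb C^{N\times N}$, and signals $\alpha_j$ and $\beta_j=Z_j\alpha_j$. The signals obey $\alpha=v+C_0\alpha+C_1\beta$, and the output is $F[\alpha;\beta]$.

With $Z=\operatorname{diag}(Z_1,\dots,Z_n)$, put
$$M=[I-C_0,\ -C_1],\qquad S(Z)=(I-C_0-C_1Z)^{-1}=\sum_{k=0}^{n-1}(C_0+C_1Z)^k.$$
The transfer matrix from $v$ to the output is $T(Z)=F[I;Z]S(Z)$.

To a circuit we associate a channel that depends on a large integer $\omega$ and a small rational $t$. Let $D=\operatorname{diag}(t,t^2,\dots,t^n)$ and $\hat D=\operatorname{diag}(D,D)$. User 1 sends $s_1$ from $2n$ antennas, and we write $g=\hat D^{-1}s_1$. User 2 sends $[s';s'']$ from $q+2n$ antennas. The base station has $n+q+2n$ antennas and receives
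$$\begin{aligned}y_1&=\omega^2Mg+w_1,\\ y_2&=\omega^4Fg+\omega^2t^{-1}s'+w_2,\\ y_3&=\omega^2\hat D^{-1}g+\omega^2t^{-(n+2)}s''+w_3.\end{aligned}\tag{3}$$
The substreams and their targets are as follows.

| User | Class | Substreams per carrier | MSE target |
|---|---|---|---|
| 1 | $j=1,\dots,n$ | 1 in each class | $t^{2j}$ |
| 2 | $*$ | $q$ | $t^2/q$ |
| 2 | $j=1,\dots,n$ | 1 in each class | $t^{2(n+2-j)}$ |
| 2 | $0$ | $n$ | $t^{2(n+2)}$ |

The total number of substreams per carrier equals $n_R$.

**Proposition 1.** *Given a circuit whose matrix $F$ has full column rank, and an integer $K\ge1$, one can compute $\omega$ and $t$ in polynomial time so that the following hold for every $N$.*

*(a) If some contractions $Z_j$ satisfy $\|T(Z)\|_1\le1/2$, then $P_N(\rho)\le1$.*

*(b) If $P_N(K\rho)\le K$, then there are matrices $Z_j$ for which every block row $T_o(Z)$ of $T(Z)$ satisfies $\|T_o(Z)\|_p\le2K$.*

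*Here $p$ depends only on $n$ and $q$, and $1/p$ is polynomially bounded. The instance is feasible on one carrier by zero-forcing, and $Kt^2<1$.*

*Proof.* See Appendix A.

The targets of user 1 tighten as $j$ increases, and this forces the map from $\alpha$ to $\beta$ to be nearly lower triangular. The targets of user 2 loosen as $j$ increases, and this forces the same map to be nearly upper triangular. The power spent on class $*$ then measures the size of $T(Z)$.

## 5 Inapproximability of the Minimum Power

### 5.1 A Fixed Number of Carriers

**Theorem 2.** *From an instance of Subset Sum and an integer $K\ge1$, one can compute in polynomial time a feasible two-user instance with the following property. If the Subset Sum instance is solvable, then $P_1(\rho)\le1$. Otherwise, $P_N(K\rho)>K$ for every $N$.*

*Consequently, for every fixed $N$ and $k$, it is NP-hard to approximate $P_N$ for two users within a factor $2^{n_R^k}$.*

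*Proof.* See Appendix C.

Theorem 1 also shows that the gain from carrier cooperation is unbounded in a system of fixed size.

**Corollary 1.** *There are fixed numbers of antennas and substreams such that, for every $K$, some two-user instance of that size has $P_2\le1$ and $K<P_1<\infty$.*

*Proof.* Take the relations $X_1^2-1$, $X_2^2-1$, and $X_1X_2+X_2X_1$, with $f=1$ and $\eta=1/2$. Two Pauli matrices solve them exactly. No two scalars solve them within $1/2$. ∎

### 5.2 Unlimited Carrier Cooperation

The following is the main result of the paper.

**Theorem 3.** *From a Turing machine and an integer $K\ge1$, one can compute a two-user instance, feasible on one carrier by zero-forcing, such that:*

- *if the machine halts, then $P_N(\rho)\le1$ for some $N$;*
- *if it does not halt, then $P_N(K\rho)>K$ for every $N$.*

*Proof.* See Appendix D.

**Corollary 2.** *Fix any integer $K\ge1$.*

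1. *No algorithm returns, for every feasible two-user instance, a number between $P_\infty$ and $KP_\infty$.*
2. *For every computable function $\varphi$ from instances to positive integers, some feasible two-user instance $\mathcal I$ has $P_N>KP_\infty$ for all $N\le\varphi(\mathcal I)$.*

*Proof.* Apply Theorem 3 with $K+1$. A number between $P_\infty$ and $KP_\infty$ is at most $K$ exactly when the machine halts, which proves part 1. If part 2 failed, $\min_{N\le\varphi(\mathcal I)}P_N$ would always be such a number. Whether it is at most $K$ is decidable by quantifier elimination over the reals, a contradiction. ∎

In particular, every relaxation of $P_\infty$ whose value can be computed has an unbounded worst-case gap. This includes the relaxation that lets the two users cooperate and applies [1].

## 6 Decision Feedback: a Convex Approximation

Consider now an uplink with any number of users, all with $H_k\ne0$. Number the $L=\sum_kL_k$ targets as $\rho_1,\dots,\rho_L$, and let $H_{(i)}$ be the channel of the user who owns target $i$.

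A decision-feedback receiver detects the $NL$ substreams one at a time, in an order chosen by the designer, and subtracts each one without error. If $h_\ell$ is the received vector of substream $\ell$, then
$$\frac1{\mathrm{MSE}_\ell}=1+h_\ell^H\Big(I+\sum_{\ell'\text{ after }\ell}h_{\ell'}h_{\ell'}^H\Big)^{-1}h_\ell.\tag{4}$$
Let $P^{\rm DF}_\infty$ be the infimum of the power per carrier over all $N$, precoders, and detection orders that meet the targets.

**Theorem 4.** *Let $P_c$ be the value of the convex program*
$$\begin{aligned}\min_{Q_i\succeq0}\quad&\sum_{i=1}^L\operatorname{Tr}Q_i\\ \text{s.t.}\quad&\ln\Big|I+\sum_{i\in U}x_iH_{(i)}Q_iH_{(i)}^H\Big|\ge\sum_{i\in U}\ln\frac{x_i}{\rho_i}\quad\text{for all }U\subseteq\{1,\dots,L\},\ x\in(0,1]^U.\end{aligned}\tag{5}$$
*Then $P_c\le P_\infty^{\rm DF}\le eP_c$.*

*Proof.* See Appendix E.

The constraints with all $x_i=1$ are the usual capacity-region constraints. The others account for the limited number of substreams. After exponentiation all the constraints are polynomial, so $P_c$ is computable. Corollary 2 therefore has no counterpart for decision feedback once $K>e$.

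## 7 Conclusions

Linear QoS design is a water-filling problem for one user. For two users it can encode arbitrary polynomial equations. Its value is NP-hard to approximate within exponential factors on one carrier, and under unlimited carrier cooperation no algorithm approximates it within any constant factor. With error-free decision feedback and the same cooperation, a convex program is accurate to a factor $e$.

The negative results concern the worst case. They use unequal targets and extreme gains, and they do not describe typical fading channels. We do not know whether constant-factor approximation is possible for two users when all substreams of a user share one target. We also do not know whether the constant in Corollary 2 can be replaced by an arbitrary computable function of the number of antennas.

## Appendices

### A. Proof of Proposition 1

Let $S_0$ be a rational upper bound, of polynomial length, on $\sum_{k<n}(\|C_0\|+\|C_1\|)^k$. Choose an integer $\omega$ of polynomial length with $\omega^2\ge4+S_0^2+12(n+q)$. The value of $t$ is fixed at the end.

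**Part (a).** Write $S=S(Z)$ and $T=T(Z)$, so that $\|S\|\le S_0$. We construct a zero-forcing design; the Wiener filter does at least as well.

User 1 sends $s_1=\omega^{-1}[I;Z]x_1$, at a power per carrier of at most $2n/\omega^2$. Since $D$ commutes with $Z$, we have $y_1=\omega S^{-1}D^{-1}x_1+w_1$. The estimate $\omega^{-1}DSy_1$ has error $\omega^{-1}DSw_1$, which meets the targets of user 1.

The receiver also forms $\hat g=\omega^{-2}[I;Z]Sy_1=g+\omega^{-2}[I;Z]Sw_1$. Subtracting its contribution from $y_2$ and $y_3$ and rescaling gives
$$\hat s'=s'+t(\omega^{-2}w_2-Tw_1),\qquad \hat s''=s''+t^{n+2}\omega^{-2}\big(w_3-[I;Z]D^{-1}Sw_1\big).$$

Let $J=\begin{bmatrix}I&0\\Z&I\end{bmatrix}$, so that $\|J^{-1}\|\le2$. User 2 sends $s''=\omega^{-1}Jx''$, at a power of at most $3n/\omega^2$. The first half of $x''$ holds classes $1,\dots,n$, and the second half holds class $0$. The error of $\omega J^{-1}\hat s''$ is
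$$t^{n+2}\omega^{-1}\big(J^{-1}w_3-[D^{-1}Sw_1;0]\big).$$
The MSE in class $j\in\{0,\dots,n\}$ is thus at most $t^{2(n+2-j)}(4+S_0^2)/\omega^2$, which meets the target.

For class $*$, let $W=(TT^H+\omega^{-4}I)^{1/2}$ and $\theta=\|W\|_1\le\|T\|_1+q/\omega^2$. As in [1, Cor. 1], choose a unitary $Q$ for which $Q^HWQ$ has constant diagonal, equal to $\theta/q$. Send $s'=\sqrt\theta\,W^{1/2}Qx'$ and invert this matrix at the receiver. The error covariance is $(t^2/\theta)Q^HWQ$, whose diagonal entries equal $t^2/q$. The power is $\theta^2$.

The total power is at most $(1/2+1/12)^2+5/12<1$. For any circuit, the same construction with $N=1$ and $Z=0$ meets all targets at finite power, which proves feasibility.

**Part (b).** Take a design with power at most $K$ that meets the targets $K\rho$, with the receiver (1). In this part the constants of Definition 1 may depend on the circuit, $K$, and $\omega$.

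Each column of $A$ has squared norm at most the MSE of its substream. Consider a class with $m$ substreams per carrier and target $\rho_0$, and let $B_{\rm cl},A_{\rm cl}$ be its columns in the precoder and in $A$. Then $B_{\rm cl}A_{\rm cl}^H$ has rank at most $mN$, and
$$\|B_{\rm cl}A_{\rm cl}^H\|_1\le\|B_{\rm cl}\|_2\|A_{\rm cl}\|_2\le K\sqrt{m\rho_0}.$$
Write $A=[A_1,A_2]$ and $Y_k=B_kA_k^H$. Summing over classes gives
$$Y_1=\sum_{j=1}^nU_j,\qquad Y_2=V_*+\sum_{j=0}^nV_j.$$
Here $U_j=O(t^j)$, $V_j=O(t^{n+2-j})$, and $\|V_*\|_1\le Kt$. For $j\ge1$, $U_j$ and $V_j$ have rank at most $N$, and $V_*$ has rank at most $qN$.

Since $G$ is square, the positive semidefinite matrix $I-GA^H=(I+GG^H)^{-1}$ has the same trace as $E$. Hence
$$H_1Y_1+H_2Y_2=I+O(t^2).$$
Put $\Gamma=\omega^2\hat D^{-1}Y_1$ and $Y_2=[Y';Y'']$. Let $\Gamma_j$ and $Y_j''$ denote the two block rows that belong to node $j$. Grouping the columns according to $y_1,y_2,y_3$, equation (3) gives
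$$M\Gamma=[I,0,0]+O(t),\tag{6}$$
$$t^{-1}Y'=\omega^{-2}[0,I,0]-F\Gamma+O(t),\tag{7}$$
$$t^{j-n-2}Y_j''=-\omega^{-2}\Gamma_j+O(t).\tag{8}$$

*Step 1: boundedness.* We have $t^{-1}Y_2=t^{-1}V_*+O(t)=O(1)$. Since $F$ has a left inverse, (7) gives $\Gamma=O(1)$. Let $[\alpha;\beta]$ be the first group of columns of $\Gamma$. Then (7) also gives
$$F[\alpha;\beta]=T^\circ+O(t),\qquad\|T^\circ\|_1\le K,\tag{9}$$
where $T^\circ$ is a submatrix of $-t^{-1}V_*$.

*Step 2: the targets of user 1.* Fix $j$. For $i\le j<l$, the term $U_l$ contributes $O(t^{l-i})=O(t)$ to $\Gamma_i$. Thus $[\Gamma_1;\dots;\Gamma_j]$ has rank $j$ up to $O(t)$.

The first $j$ block rows of $M\Gamma$ are fixed linear combinations of these rows, and by (6) they equal $[I_{jN},0]+O(t)$. Stack them above the $j$th block row of the lower half of $\Gamma$ and apply Lemma 2. All blocks of that row after the $j$th are $O(t)$.

Let $\beta^\circ$ be the block lower triangular part of $\beta$, including the diagonal, and put
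$$\alpha^\circ=(I-C_0)^{-1}(I+C_1\beta^\circ).$$
This matrix is block lower triangular with identity diagonal blocks. Its inverse is $\sum_{k<n}(I-\alpha^\circ)^k=O(1)$. Therefore $\Xi=\beta^\circ(\alpha^\circ)^{-1}$ is block lower triangular and $O(1)$. Solving (6) for the upper half of $\Gamma$ yields
$$\Gamma=\big[\,[I;\Xi]\alpha^\circ,\ 0,\ 0\,\big]+O(t).\tag{10}$$

*Step 3: the targets of user 2.* Fix $j$, and stack the rows $t^{-1}Y'$ and $t^{i-n-2}Y_i''$ for $i\ge j$. The terms $V_*,V_j,\dots,V_n$ contribute a matrix of rank at most $(q+n-j+1)N$. The terms $V_0,\dots,V_{j-1}$ contribute $O(t)$.

Substitute (7), (8), and (10). Rescale the rows by constants, discard the third group of columns, and multiply the first group by $(\alpha^\circ)^{-1}$ on the right. Keeping some of the rows, we find that
$$\begin{bmatrix}-\omega^2F[I;\Xi]&I_{qN}\\ I_{\ge j}&0\\ \Xi_j&0\end{bmatrix}$$
has rank $q+n-j+1$ up to $O(t)$. Here $I_{\ge j}$ consists of block rows $j,\dots,n$ of the identity, and $\Xi_j$ is the $j$th block row of $\Xi$. An $O(1)$ column operation clears the upper left block. After a permutation of columns, Lemma 2 gives $\Xi_{ji}=O(t)$ for $i<j$.

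*Step 4: conclusion.* Let $Z_j=\Xi_{jj}$, so that $\Xi=Z+O(t)$. By the definition of $\alpha^\circ$, we have $(I-C_0-C_1Z)\alpha^\circ=I+O(t)$. Since $S(Z)=O(1)$, it follows that $\alpha^\circ=S(Z)+O(t)$. Equations (9) and (10) now give $T(Z)=T^\circ+O(t)$.

A block row has $N$ rows, so Lemma 1 gives
$$\|T_o(Z)\|_p^p\le K^p+(ct)^p,$$
where $p$ depends only on $n$ and $q$. Choose $t\le(p/2)^{1/p}/c$ with $Kt^2<1$. Since $2^p-1\ge p/2$, we obtain $\|T_o(Z)\|_p\le2K$. The number $t$ can be taken of polynomial length, and then so are all entries of (3). ∎

### B. Proof of Theorem 1

Extend $f$ to the row $\bar f=[f,X_1/d,\dots,X_d/d]$. We describe a circuit by its edges. An edge carries the signal $\alpha$ or $\beta$ of a node, with a rational gain, to a later node or to an output. A *source* is a node with no incoming edges, and its outgoing edges carry $\alpha$. Certain source-output pairs are *designated*.

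1. *Polynomials.* Give each $r_i$ its own source and its own output. Give each entry of $\bar f$ its own source, and let these entries share one output $o_*$. Designate these pairs. Realize every monomial by a chain from the source to the output, with a new node for each occurrence of a variable. Each chain node passes on its signal $\beta$, and the last edge carries the coefficient. A constant monomial is a direct edge.
2. *Copies.* Add a reference node for each variable, and call its gain $X_a$. For each chain node $j$ that represents this variable, add a source feeding both $j$ and the reference node. Add also an output equal to the difference of their signals $\beta$. Designate this pair. Its transfer is exactly $Z_j-X_a$, because no path joins the two nodes.
3. *Free entries.* For each pair that is not designated, add a new node fed by the source. Send its signal $\beta$ to the output with gain $R$, where $R$ is $2$ plus the sum of the absolute values of all coefficients.

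Suppose the gains in items 1 and 2 are contractions. Every source-to-output transfer through those nodes then has norm at most $R$. Contractions in item 3 can therefore cancel the transfer of every undesignated pair, without affecting the designated ones.

Now introduce rational parameters $\gamma,\gamma',\zeta\in(0,1)$:

- Multiply every edge leaving a source by $1/(\gamma\zeta)$.
- Multiply the output $o_*$ by $\gamma\zeta/8$ and every other output by $\gamma$.
- Append the outputs $\gamma'[\alpha;\beta]$, which give $F$ full column rank.

The columns of $T$ that do not belong to sources are unaffected by the source gains. Choose $\gamma$ so small that, in the original outputs, these columns contribute at most $1/8$ to $\|T\|_1$ whenever all $Z_j$ are contractions. Given $\zeta$, choose $\gamma'$ so small that the appended outputs also contribute at most $1/8$. Both numbers can be taken of polynomial length. Apply Proposition 1 to this circuit. Its dimensions do not depend on $K$ or $\zeta$.

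For (a), give each chain node and reference node the value of its variable, and cancel the undesignated transfers. In the source columns, all original outputs vanish except $o_*$, whose nonzero part is $\bar f(X)/8$. This matrix has $N$ rows and spectral norm at most $1/4$. Thus $\|T\|_1\le1/2$, and $P_N(\rho)\le1$.

For (b), Proposition 1 provides gains whose designated transfers satisfy
$$\|Z_j-X_a\|_p\le2K\zeta,\qquad\|r_i(Z)\|_p\le2K\zeta,\qquad\|\bar f(Z)\|_p\le16K.$$
Here $r_i(Z)$ and $\bar f(Z)$ are evaluated with a separate matrix for each occurrence of a variable, and $p$ does not depend on $\zeta$. The last $d$ entries of $\bar f$, together with the first inequality, give $X_a=O(1)$. Replacing the occurrences one at a time then gives
$$r_i(X)=O(\zeta),\qquad f(X)=f(Z)+O(\zeta).$$

Let $c$ and a possibly smaller $p$ be valid for these three estimates. Since $f(Z)$ has $N$ rows, the bound $\|f(Z)\|_p\le16K$ still holds. Taking $c\zeta\le\min\{\eta,(p/2)^{1/p}\}$ gives (2). ∎

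### C. Proof of Theorem 2

Let the Subset Sum instance ask whether $\ell(b)=\sum_{i=1}^da_ib_i-a_0$ vanishes for some $b\in\{0,1\}^d$, where the $a_i$ are integers. Apply Theorem 1 with $f=1$ and the relations
$$X_i^2-X_i,\qquad X_iX_j-X_jX_i,\qquad\ell(X).$$
A solution $b$ gives $P_1(\rho)\le1$.

Suppose there is no solution and that $P_N(K\rho)\le K$ for some $N$. Take matrices satisfying (2). Write $X^{(1)}=X$ and $X^{(0)}=I-X$, and put $\Phi_b=X_1^{(b_1)}\cdots X_d^{(b_d)}$. Then $\sum_b\Phi_b=I$ exactly.

Commuting $X_i$ past the first $i-1$ factors gives $X_i\Phi_b=b_i\Phi_b+O(\eta)$. Hence
$$\ell(b)\Phi_b=\ell(X)\Phi_b+O(\eta)=O(\eta).$$
Each $\ell(b)$ is a nonzero integer, so $\Phi_b=O(\eta)$. Summing over $b$ gives $I=O(\eta)$. This means $1\le c'\eta$, where $\log c'$ is polynomially bounded and $c'$ is independent of $N$ and $\eta$. The choice $\eta=1/(2c')$ makes this impossible.

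The number $n_R$ is polynomially bounded and independent of $K$. We may therefore take $K=2^{n_R^k}$, which has polynomial length. Since $P_N(K\rho)\le P_N(\rho)\le P_1(\rho)$, the last assertion follows. ∎

### D. Proof of Theorem 3

With the notation $X^{(b)}$ of Appendix C and an even integer $m$, let $f^{[m]}$ be the row of all $(2d)^m$ polynomials
$$d^{-m/2}X_{a_1}^{(b_1)}\cdots X_{a_m}^{(b_m)},\qquad a_i\in\{1,\dots,d\},\quad b_i\in\{0,1\}.$$
Then $f^{[m]}(X)f^{[m]}(X)^H=Y_m$, where
$$Y_0=I,\qquad Y_{j+1}=\frac1d\sum_a\big(X_aY_jX_a^H+(I-X_a)Y_j(I-X_a)^H\big).\tag{11}$$
If the $X_a$ are orthogonal projections, then $Y_m=I$, so $\|f^{[m]}(X)\|=1$. The next lemma is an approximate converse that tolerates any constant $K$.

**Lemma 4.** *Let $\varepsilon\in(0,1]$ be rational, let $\delta=\varepsilon^2/25$, and let $m\ge8d\ln(32K)/\delta$ be even. Let $f=f^{[m]}$, and suppose the relations $r_i$ include $X_a^2-X_a$ for every $a$. Given $c$ and $p$, one can compute $\eta>0$ with the following property. For any $N$ and any matrices satisfying (2), there are matrices $\tilde X_a$ and orthogonal projections $\Pi_a$ such that*
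$$\nu(\tilde X_a-\Pi_a)\le\varepsilon,\qquad\nu(r_i(\tilde X))\le\varepsilon\qquad\text{for all }a,i.$$

*Proof.* The constants of Definition 1 may now depend on $m$, $c$, $p$, and the relations. By Lemma 1, the value of $\nu$ on any $O(\eta)$ term tends to zero with $\eta$, at a computable rate that is independent of $N$. We use this for finitely many terms.

Each summand in (11) equals $\frac12\big(Y_j+(I-2X_a)Y_j(I-2X_a)^H\big)$. Hence $Y_j\succeq2^{-m}I$, and $Y_j^{\pm1/2}=O(1)$ for $j\le m$.

Let $h_j=\frac1N\ln|Y_j|$. We have $h_0=0$, and Jensen's inequality gives $h_m\le2\ln\|f(X)\|_p\le2\ln(32K)$. For some $j<m$, therefore,
$$h_{j+1}-h_j\le\delta/(4d).$$
Put $\tilde X_a=Y_j^{-1/2}X_aY_j^{1/2}$. Then $\tilde X_a=O(1)$ and $r_i(\tilde X)=Y_j^{-1/2}r_i(X)Y_j^{1/2}=O(\eta)$. This proves the second claim for small $\eta$.

Let $u_a=I-2\tilde X_a$ and $S_a=(I+u_au_a^H)/2$. By (11) and the concavity of the log-determinant,
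$$h_{j+1}-h_j=\frac1N\ln\Big|\frac1d\sum_aS_a\Big|\ge\frac1{dN}\sum_a\ln|S_a|.\tag{12}$$

Let $S_a'=(I+u_a^Hu_a)/2$, which has the same determinant as $S_a$, and let $J_a=\tilde X_a-\tilde X_a^H$. Since $u_a^2=I+O(\eta)$, both $S_aS_a'$ and $I+J_aJ_a^H$ equal
$$\tfrac14\big(2I+u_au_a^H+u_a^Hu_a\big)+O(\eta).$$
As $\|(S_aS_a')^{-1}\|\le4$, we can write $I+J_aJ_a^H=S_aS_a'(I+\Delta_a)$ with $\Delta_a=O(\eta)$. Taking determinants and using $\sigma_i(I+\Delta_a)\le1+\sigma_i(\Delta_a)$ gives
$$\nu(J_aJ_a^H)\le\frac2N\ln|S_a|+\nu(\Delta_a).$$
Summing over $a$ and using (12), we obtain, for small $\eta$,
$$\sum_a\nu(J_aJ_a^H)\le\frac\delta2+\sum_a\nu(\Delta_a)\le\delta.$$

For $\sigma\ge0$ we have $\ln(1+\sigma)\le\ln(1+\sigma^2)+\sqrt{2\ln(1+\sigma^2)}$. The first term suffices when $\sigma\ge1$, and the second when $\sigma\le1$. By concavity of the square root, $\nu(J_a)\le\delta+\sqrt{2\delta}\le3\sqrt\delta$.

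Finally, let $R_a=\tilde X_a-J_a/2$, which is Hermitian. The Hermitian part of $\tilde X_a^2-\tilde X_a=O(\eta)$ gives
$$R_a^2-R_a=\tfrac14J_aJ_a^H+O(\eta).$$
Obtain $\Pi_a$ by rounding each eigenvalue $\lambda$ of $R_a$ to the nearer of $0$ and $1$. This moves $\lambda$ by at most $2|\lambda^2-\lambda|$, so $\nu(R_a-\Pi_a)\le2\delta$ for small $\eta$. Hence $\nu(\tilde X_a-\Pi_a)\le3\sqrt\delta+2\delta\le\varepsilon$. ∎

**Proof of Theorem 3.** Take the game of Lemma 3, with $k$ answers. Introduce a variable $X_{xa}$ for each question and answer, and the relations
$$X_{xa}^2-X_{xa},\qquad\sum_aX_{xa}-1,\qquad X_{xa}X_{yb}\ \text{ for rejected }(x,y,a,b).$$
Choose the parameters in the following order:

1. Set $\varepsilon=1/(200k^4)$, and choose $m$ as in Lemma 4.
2. Obtain $c$ and $p$ from Theorem 1 with $f=f^{[m]}$.
3. Obtain $\eta$ from Lemma 4.
4. Obtain the two-user instance from Theorem 1.

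If the machine halts, the projections of Lemma 3 satisfy the hypothesis of Theorem 1(a). Thus $P_N(\rho)\le1$ for some $N$.

Conversely, suppose that $P_N(K\rho)\le K$ for some $N$. We construct a strategy that wins with probability greater than $1/2$, which implies that the machine halts.

Take $\tilde X_{xa}$ and $\Pi_{xa}$ from Theorem 1(b) and Lemma 4, and let $\Delta_{xa}=\tilde X_{xa}-\Pi_{xa}$. For a rejected quadruple, the identity
$$\Pi_{xa}\Pi_{yb}=\tilde X_{xa}\tilde X_{yb}-\Delta_{xa}\Pi_{yb}-\Pi_{xa}\Delta_{yb}-\Delta_{xa}\Delta_{yb}$$
and Lemma 1 give $\nu(\Pi_{xa}\Pi_{yb})\le5\varepsilon$. Similarly, $\Sigma_x=\sum_a\Pi_{xa}$ satisfies $\nu(\Sigma_x-I)\le(k+1)\varepsilon$. Every matrix satisfies $\|X\|_1\le(1+\|X\|)\nu(X)$. With $\varepsilon'=10k^2\varepsilon$, it follows that
$$\|\Pi_{xa}\Pi_{yb}\|_1\le\varepsilon'\ \text{ for rejected quadruples},\qquad\|\Sigma_x-I\|_1\le\varepsilon'.$$

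Let $W_x=\max(\Sigma_x,1)^{-1/2}$, the maximum being taken on eigenvalues, and put $M_{xa}=W_x\Pi_{xa}W_x$. Then $\sum_aM_{xa}\preceq I$. Assigning the remainder to any answer gives a strategy and does not decrease any of the probabilities below.

Since $1-\lambda^{-1/2}\le(\lambda-1)/2$ for $\lambda\ge1$, we have $\|I-W_x\|_1\le\varepsilon'/2$, and so $\|M_{xa}-\Pi_{xa}\|_1\le\varepsilon'$. Write $\tau=\operatorname{Tr}/N$. For each pair with $\mu(x,y)>0$, the winning probability is at least
$$\sum_{(a,b)\text{ winning}}\tau(M_{xa}M_{yb})\ \ge\ \tau(\Sigma_x\Sigma_y)-3k^2\varepsilon'\ \ge\ 1-(k+1)\varepsilon'-3k^2\varepsilon'\ \ge\ 1-50k^4\varepsilon=\tfrac34.$$
By Lemma 3, the machine halts. ∎

### E. Proof of Theorem 4

Call the $N$ substreams with target $\rho_i$ class $i$.

**Lower bound.** Take a design that meets the targets. Let $Q_i$ be the transmit covariance of class $i$, averaged over the $N$ carriers. The power per carrier is $\sum_i\operatorname{Tr}Q_i$.

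Fix $U$ and $x\in(0,1]^U$. Let $G$ contain the received vectors of the classes in $U$, and let $\Lambda$ be diagonal with entry $x_i$ on class $i$. Deleting the other classes can only increase (4). The chain rule for determinants then gives
$$\prod_{i\in U}\rho_i^{-N}\le|I+G^HG|\le|\Lambda^{-1}+G^HG|=|I+G\Lambda G^H|\prod_{i\in U}x_i^{-N}.$$
Fischer's inequality across the carriers and the concavity of the log-determinant give
$$\ln|I+G\Lambda G^H|\le N\ln\Big|I+\sum_{i\in U}x_iH_{(i)}Q_iH_{(i)}^H\Big|.$$
Thus $(Q_i)$ is feasible for (5), and $P_c\le P_\infty^{\rm DF}$.

**Upper bound.** Let $(Q_i)$ be feasible for (5); large multiples of the identity are feasible. Put $R_i=H_{(i)}Q_iH_{(i)}^H$, which is nonzero by the constraint with $U=\{i\}$.

*Step 1: random precoders.* Give class $i$ the precoder $\sqrt{e/N}\,(Q_i^{1/2}\otimes I_N)\Omega_i$, where the matrices $\Omega_i$ have $N$ columns and independent $\mathcal{CN}(0,1)$ entries. Let $G_i$ be the corresponding received matrix. As $N\to\infty$, the power per carrier converges in probability to $e\sum_i\operatorname{Tr}Q_i$.

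We use the deterministic equivalent of [17, Th. 2], with receive correlations $eR_i\otimes I_N$ and identity transmit correlations. For each nonempty $U$, it shows that $\frac1N\ln|I+\sum_{i\in U}G_iG_i^H|$ converges in probability to
$$\ln\Big|I+e\sum_{i\in U}z_iR_i\Big|+\sum_{i\in U}(z_i-1-\ln z_i),\tag{13}$$
where the numbers $z_i\in(0,1)$ solve
$$z_i^{-1}=1+e\operatorname{Tr}\Big[R_i\Big(I+e\sum_{l\in U}z_lR_l\Big)^{-1}\Big].$$

Put $x_i=\min\{1,ez_i\}$. Then $ez_i\ge x_i$ and $z_i-1-\ln z_i>-\ln x_i$. By (5), the limit (13) strictly exceeds $\sum_{i\in U}\ln(1/\rho_i)$. We can therefore fix $N$ and precoders, with power arbitrarily close to $e\sum_i\operatorname{Tr}Q_i$, such that
$$\ln\Big|I+\sum_{i\in U}G_iG_i^H\Big|>N\sum_{i\in U}\ln\frac1{\rho_i}\qquad\text{for all }U\ne\emptyset.\tag{14}$$

*Step 2: detection orders.* Define the rate of a set of substreams as the sum of their values $\ln(1/\mathrm{MSE}_\ell)$. The left side of (14) is a polymatroid rank function. The vertices of its dominant face are the rate vectors obtained by detecting whole classes in some order [21]. Since (14) is strict, there is a finite list of orders $\pi_1,\dots,\pi_m$, with repetitions allowed, over which the average rate of each class $i$ is at least $N\ln(1/\rho_i)$.

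*Step 3: equalizing the substreams.* Use $mT$ copies of this $N$-carrier system, indexed by $(l,\tau)$ with $1\le l\le m$ and $1\le\tau\le T$. In copy $(l,\tau)$, schedule class $i$ at time $\tau$ plus its position in $\pi_l$. Group together all substreams with the same class and time, and detect the groups in order of time. Each copy then follows its order $\pi_l$, and different groups with the same time occupy different copies.

Call a group *complete* if its time lies in $[L+1,T+1]$. Such a group has one block of $N$ substreams for each $l$. If its class is $i$, its rate is at least $mN\ln(1/\rho_i)$.

The number of substreams outside complete groups is bounded independently of $T$. Move them to the beginning of the detection order. This does not decrease the rate of any complete group. Choose their beams with nonzero received vectors and set their powers, from last to first, so that they meet their targets. The covariance of the complete groups is block-diagonal over the copies and has bounded norm. The added power is therefore bounded independently of $T$.

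Within each complete group, a unitary rotation of the symbols makes all $mN$ values in (4) equal while preserving their product [18]. Every substream in the group then meets its target. The rotation changes neither the power nor the interference covariance seen by other groups.

Letting $T\to\infty$ gives $P_\infty^{\rm DF}\le e\sum_i\operatorname{Tr}Q_i$. Minimizing over $(Q_i)$ completes the proof. ∎
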